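\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\MaxVar}{\mathrm{MaxVar}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}

\title{How Many Outputs Does Local Differential Privacy Need?\\
Optimal Finite-Output Mechanisms for Numeric Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A device must report a number in $[-1,1]$ without bias, under $\epsilon$-local differential privacy (LDP), using one of $N$ possible messages. Let $V_N$ be the least achievable worst-case variance, and let $V_\infty$ be the least value when the output is unrestricted. Zhao \emph{et al.} designed a mechanism with three outputs. They suggested that mechanisms with two, three, four, \ldots\ outputs are optimal on suitable ranges of $\epsilon$. We prove that this never happens, and we determine the loss: $c/N^2\le V_N-V_\infty\le16/N^2$ for every $\epsilon>0$ and every $N\ge2$, where $c>0$ is an absolute constant. Thus $b$-bit reports add $\Theta(4^{-b})$ to the variance at every privacy level. We also solve the nonconvex $N$-output design problem exactly, for every $N\ge3$, when $e^\epsilon\ge8N^3$. Up to a constant factor in $N$, this is the whole range in which communication rather than privacy dominates the error. The optimal mechanism, \texttt{Sine-Outputs}, has a closed form. It is not a randomized response, and it strictly improves on \texttt{Three-Outputs} with the same number of outputs.
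\end{abstract}

In federated learning with LDP, each device perturbs a bounded gradient coordinate and a server averages the reports. Unbiased reports ensure that the error vanishes as more devices take part. Short reports save bandwidth. The design question is how small the variance can be when the privacy budget and the report length are both fixed.

\textbf{Existing LDP mechanisms.} The mechanism \texttt{Duchi}~\cite{duchi} has two outputs, and the Piecewise Mechanism (\texttt{PM})~\cite{wang} has a continuum. Zhao \emph{et al.}~\cite{zhao} found that a mechanism with three outputs beats both at moderate budgets. Their work raises two questions.
\begin{itemize}
\item \emph{Are finitely many outputs ever enough?} By analogy with categorical data~\cite{kov}, they expected a binary mechanism to be optimal for small $\epsilon$. They suggested that three, four, five, \ldots\ outputs may be optimal for medium $\epsilon$.
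\item \emph{What is the best mechanism with $N$ outputs?} They stopped at three because of the complexity of the analysis, although two bits can carry four. Later work treats general $N$ with numerical solvers that do not guarantee a global optimum~\cite{mvu,baek}.
\end{itemize}

\textbf{Contributions.} Table~\ref{tab} compares our results with earlier ones.
\begin{itemize}
\item We settle the first question for all $\epsilon$ and $N$. The best $N$-output mechanism misses the unrestricted optimum by $\Theta(N^{-2})$, with constants independent of $\epsilon$ (Theorem~\ref{thm:gap}). The proof needs no formula for $V_\infty$.
\item We answer the second question in closed form for every $N\ge3$ when $e^\epsilon\ge8N^3$, and we show that the optimal output values are unique (Theorem~\ref{thm:exact}). Competing mechanisms may have any output values and any probabilities.
\item Both results extend to many devices, even if they use different channels and the server uses an arbitrary unbiased estimator (Lemma~\ref{lem:users}).
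\end{itemize}

\begin{table}[h]
\centering
\caption{Unbiased $\epsilon$-LDP mechanisms on $[-1,1]$ with $N$ outputs.}\label{tab}
\begin{tabular}{|l|l|l|}
\hline
Question & Earlier work & This paper\\ \hline
Best mechanism, $N=3$ & optimized within one family~\cite{zhao} & global optimum for $e^\epsilon\ge216$\\ \hline
Best mechanism, $N\ge4$ & numerical search~\cite{mvu,baek} & global optimum for $e^\epsilon\ge8N^3$\\ \hline
$V_N-V_\infty$ & $O(N^{-2})$~\cite{baek} & $\Theta(N^{-2})$, uniformly in $\epsilon>0$\\ \hline
\end{tabular}
\end{table}

\textbf{Organization.} Sections~\ref{sec:pre} and~\ref{sec:rel} give definitions and related work. Section~\ref{sec:prob} states the model and the problem. Section~\ref{sec:main} presents the mechanisms and theorems, and Section~\ref{sec:con} lists what remains open. The longer proofs are in the Appendix.

\section{Preliminaries}\label{sec:pre}

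\begin{defn}
A channel with output laws $(Q_x)_{x\in[-1,1]}$ satisfies $\epsilon$-LDP if $Q_x(A)\le e^\epsilon Q_{x'}(A)$ for all inputs $x,x'$ and measurable sets $A$. A \emph{mechanism} is an $\epsilon$-LDP channel whose output $Y$ is real, has finite variance, and satisfies $\E[Y|x]=x$ for all $x$.
\end{defn}

Throughout, $K=e^\epsilon-1$. \texttt{Duchi} outputs $\pm C$, where $C=(K+2)/K$, and has variance $C^2-x^2$. \emph{Random rounding} sends $x$ to one of its two neighbors in a grid without bias. Its variance is at most a quarter of the squared distance between those neighbors. All constants hidden in $O$, $\Omega$ and $\Theta$ are absolute.

\section{Related Work}\label{sec:rel}

Zhao \emph{et al.}~\cite{zhao} optimize \texttt{Three-Outputs} over symmetric outputs whose probabilities are linear on $[-1,0]$ and on $[0,1]$. Chaudhuri \emph{et al.}~\cite{mvu} optimize output values and probabilities numerically. The closest work is that of Baek \emph{et al.}~\cite{baek}. They approximate $V_\infty$ by a cone program and show that $3k$ outputs come within $1/(k-1)^2$ of it. They also show that fixing $N$ makes the problem nonconvex, and they assess their numerical $N$-output designs against a lower bound on $V_\infty$. Our upper bound on $V_N-V_\infty$ is a small variation of theirs. The lower bounds on $V_N$ are what is new here.

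Park \emph{et al.}~\cite{park} prove that $V_\infty=C\coth(1/C)-1$ for $\epsilon\le0.712$. Their least favorable prior has a density in the interior and atoms at $\pm1$. Lemma~\ref{lem:prior} shows that a spread-out part of this kind exists at every budget, with uniform bounds.

We use several known ideas. Densities with two levels appear in staircase mechanisms~\cite{kov}, in \texttt{PM}~\cite{wang}, and in the optimal mechanism for the sphere~\cite{aft}. The common part of all output laws is the privacy blanket of~\cite{balle}. The reduction to one device adapts an argument of~\cite{aft}. Our stationarity conditions are analogues of Lloyd's conditions for quantizers~\cite{lloyd}. Randomness shared with the server gives a different problem, since a short message can then be decoded to a continuum of values~\cite{bmv,isik,park}.

\section{System Model and Problem Formation}\label{sec:prob}

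Each of $m$ devices holds a value $x_i\in[-1,1]$. It sends one of $N$ symbols through its own $\epsilon$-LDP channel, using independent private randomness. The server must estimate $\frac1m\sum_ix_i$ without bias for every dataset.

For a mechanism $\M$, write $\MaxVar(\M)=\sup_x\Var_\M[Y|x]$. Define
\[
V_N=\inf\{\MaxVar(\M):\M\text{ has at most }N\text{ outputs}\},\qquad
V_\infty=\inf_\M\MaxVar(\M).
\]

\begin{lem}\label{lem:users}
In this model, the infimum of the worst-case mean squared error over all channels and estimators is $V_N/m$.
\end{lem}
\begin{proof}See Appendix~\ref{app:users}.\end{proof}

\section{Mechanisms for a Single Numeric Attribute}\label{sec:main}

\subsection{Window Mechanisms}

Fix a length $L>1$ and a \emph{profile} $y\in L^2(0,L)$. Put $\delta=1/(L+K)$, $p=K\delta$ and $q=L\delta=1-p$. For $s\in[0,L-1]$, let $U_s$ have density $\delta(1+K\one_{[s,s+1]})$ on $[0,L]$. We call $[s,s+1]$ the \emph{window}. Let $x(s)$ and $v(s)$ be the mean and variance of $y(U_s)$.

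Suppose that $x(0)=-1$ and $x(L-1)=1$. On input $x$, the \emph{window mechanism} takes the least $s$ with $x(s)=x$ and reports $y(U_s)$. It is unbiased and satisfies $\epsilon$-LDP. A linear profile gives a piecewise mechanism. A profile with $k$ steps of unit length gives random rounding followed by $k$-ary randomized response.

Let $\bar y$ be the average of $y$ on $[0,L]$, and let $\sigma^2(s)$ be its variance under the uniform law on the window. The law of total variance gives
\begin{equation}\label{eq:var}
v(s)=\delta\int_0^L(y-\bar y)^2+p\,\sigma^2(s)+\frac LK\,(x(s)-\bar y)^2 .
\end{equation}

\begin{lem}\label{lem:window}
For every mechanism $\M$ there is a window mechanism with $L\ge2$ and a nondecreasing profile that has no more outputs than $\M$ and no larger variance at any input. If $\M$ has finitely many outputs and the two worst-case variances are equal, then the output values are the same.
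\end{lem}
\begin{proof}See Appendix~\ref{app:window}.\end{proof}

\subsection{\texttt{Sine-Outputs} Mechanism}

Let $N\ge3$, $n=N-1$ and $e^\epsilon\ge8N^3$. Define
\[
q_0=\frac{3N+2}{4(N+K)},\qquad p_0=1-q_0,\qquad \eta_0=\arcsin\sqrt{q_0},\qquad
g_k=\frac{\sin((2k-n)\eta_0)}{\sin(n\eta_0)}\quad(0\le k\le n),
\]
and the step lengths
\[
\lambda_0=\lambda_n=1,\qquad \lambda_1=\dots=\lambda_{n-1}=\lambda:=1-\frac1{4p_0}.
\]
Their sum $L_0$ satisfies $K/(L_0+K)=p_0$. \texttt{Sine-Outputs} is the window mechanism whose profile equals $g_k/p_0$ on its $k$-th step. Algorithm~\ref{alg} spells it out.

\begin{algorithm}[h]
\caption{\texttt{Sine-Outputs} Mechanism.}\label{alg}
\KwIn{$x\in[-1,1]$, budget $\epsilon$, number of outputs $N$.}
Split $[0,L_0]$ into consecutive intervals $I_0,\dots,I_n$ of lengths $\lambda_0,\dots,\lambda_n$\;
Find $s\in[0,L_0-1]$ such that $w_k=|I_k\cap[s,s+1]|$ satisfy $\sum_kw_kg_k=x$\;
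Send $k$ with probability $(\lambda_k+Kw_k)/(L_0+K)$\;
The server reads the symbol $k$ as $Y=g_k/p_0$\;
\end{algorithm}

The design can be understood as follows. Random rounding has its largest variance between grid points and none at the grid points. Shortening the inner steps to about $3/4$ spends this slack, and in return lowers the probability of an uninformative report. The sine spacing then makes all peaks of the variance equal.

\begin{thm}\label{thm:exact}
Let $N\ge3$ and $e^\epsilon\ge8N^3$. Then \texttt{Sine-Outputs} is optimal among all mechanisms with at most $N$ outputs, and
\begin{equation}\label{eq:W}
V_N=W:=\frac1{p_0}\left(\frac{q_0}{\sin^2(n\eta_0)}+\frac1K\sum_{k=0}^n\lambda_kg_k^2\right).
\end{equation}
Every optimal mechanism has exactly the outputs $g_0/p_0,\dots,g_n/p_0$.
\end{thm}
\begin{proof}See Appendix~\ref{app:exact}.\end{proof}

\begin{rem}
For three and four outputs, \eqref{eq:W} reads
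\begin{align*}
V_3&=\frac1{p_0}\left(\frac1{4p_0}+\frac2K\right), & p_0&=\frac{4K+1}{4K+12},\\
V_4&=\frac1{p_0}\left(\frac1{(4p_0-1)^2}+\frac2K+\frac1{2Kp_0(4p_0-1)}\right), & p_0&=\frac{2K+1}{2K+8}.
\end{align*}
In this range \texttt{Three-Outputs} has worst-case variance $(K+3)(K+11)/(4K^2)$~\cite{zhao}. This is the first expression with the smaller number $K/(K+3)$ in place of $p_0$. Hence \texttt{Three-Outputs} is not the best mechanism with three outputs.
\end{rem}

\subsection{The Cost of Discretization}

\begin{thm}\label{thm:gap}
There is an absolute constant $c>0$ such that, for every $\epsilon>0$ and every $N\ge2$,
\[
\frac c{N^2}\le V_N-V_\infty\le\frac{16}{N^2}.
\]
In particular, no mechanism with finitely many outputs attains $V_\infty$ at any privacy budget.
\end{thm}

After the reduction of Lemma~\ref{lem:window}, the variance of an $N$-output mechanism consists of fewer than $2N$ parabolic arcs. It is therefore close to its maximum only on a small set. The main work is to show that a least favorable prior cannot concentrate on such a set.

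\begin{lem}\label{lem:prior}
There are absolute constants $c_1,c_2>0$ such that the following hold for every $\epsilon>0$.
\begin{enumerate}
\item[(a)] A window mechanism attains $V_\infty$. Moreover $V_\infty\ge C^2-1$, and $V_\infty=\Theta(e^{-2\epsilon/3})$ for $\epsilon\ge1$.
\item[(b)] There is a probability measure $\pi$ on $[-1,1]$ such that $\int\Var_\M[Y|x]\,d\pi\ge V_\infty$ for every mechanism $\M$.
\item[(c)] This $\pi$ dominates a measure of mass at least $c_1$ whose Lebesgue density is at most $c_2$.
\end{enumerate}
\end{lem}
\begin{proof}See Appendix~\ref{app:prior}.\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
\emph{Lower bound.} By Lemma~\ref{lem:window}, it suffices to treat a window mechanism $\M$ whose profile is nondecreasing with at most $N$ steps. An edge of the window meets a jump at no more than $2N-2$ values of $s$. Between these values, the first two moments are affine in $s$. Hence $[-1,1]$ splits into fewer than $2N$ intervals, on each of which
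\[
H(x)=\MaxVar(\M)-\Var_\M[Y|x]\ge0
\]
equals $x^2$ plus an affine function.

If $H\le t^2$ at two points $a,b$ of one interval, then $0\le H(\frac{a+b}2)\le t^2-(b-a)^2/4$. So $\{H\le t^2\}$ has total length at most $4Nt$. Take $t=c_1/(8c_2N)$. Part (c) gives $\pi\{H>t^2\}\ge c_1/2$, and part (b) gives
\[
\MaxVar(\M)-V_\infty\ge\int H\,d\pi\ge\frac{c_1^3}{128c_2^2N^2}.
\]

\emph{Upper bound.} For $N=2$, part (a) gives $V_2\le C^2\le V_\infty+1$. For $N\ge3$, take an optimal window mechanism and $k=\lfloor(N+1)/2\rfloor$ equally spaced inputs that include $\pm1$. Their windows cut $[0,L]$ into at most $2k-1\le N$ intervals. Replace $y$ by its average on each interval. At these $k$ inputs, the mean is unchanged and the variance does not increase. Randomly rounding all other inputs to this grid preserves LDP and adds at most $1/(k-1)^2\le16/N^2$.
\end{proof}

Combining Theorem~\ref{thm:gap} with Lemma~\ref{lem:prior}(a) determines the report length up to an additive constant.

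\begin{cor}
For $\epsilon\ge1$ and $0<\gamma\le1$, the least number of bits per report that allows worst-case variance at most $(1+\gamma)V_\infty$ is
\[
\frac{\epsilon}{3\ln2}+\frac12\log_2\frac1\gamma+O(1).
\]
\end{cor}

\section{Conclusion}\label{sec:con}

Restricting an unbiased LDP mechanism to $N$ outputs costs $\Theta(N^{-2})$ in worst-case variance at every budget. For $3\le N\le e^{\epsilon/3}/2$, the best such mechanism is \texttt{Sine-Outputs}. We have not determined $V_N$ exactly for larger $N$, where only Theorem~\ref{thm:gap} applies. We have also not optimized the constants $8$ and $c$.

\begin{thebibliography}{99}
\bibitem{zhao} Y. Zhao, J. Zhao, M. Yang, T. Wang, N. Wang, L. Lyu, D. Niyato, and K.-Y. Lam, ``Local differential privacy based federated learning for Internet of Things,'' arXiv:2004.08856, 2020.
\bibitem{duchi} J. Duchi, M. Jordan, and M. Wainwright, ``Minimax optimal procedures for locally private estimation,'' \emph{J. Amer. Statist. Assoc.}, 2018.
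\bibitem{wang} N. Wang \emph{et al.}, ``Collecting and analyzing multidimensional data with local differential privacy,'' \emph{ICDE}, 2019.
\bibitem{kov} P. Kairouz, S. Oh, and P. Viswanath, ``Extremal mechanisms for local differential privacy,'' \emph{J. Mach. Learn. Res.}, 2016.
\bibitem{mvu} K. Chaudhuri, C. Guo, and M. Rabbat, ``Privacy-aware compression for federated data analysis,'' \emph{UAI}, 2022.
\bibitem{baek} I. Baek, M. Kim, and Y. D. Chung, ``Certifiably optimal mechanisms for numerical data under local differential privacy,'' arXiv:2510.11116, 2026 version.
\bibitem{park} H.-Y. Park, S.-M. Yoon, and S.-H. Lee, ``Exact minimax risk for locally private unbiased mean estimation in the high-privacy regime,'' arXiv:2612.46025.
\bibitem{aft} H. Asi, V. Feldman, and K. Talwar, ``Optimal algorithms for mean estimation under local differential privacy,'' \emph{ICML}, 2022.
\bibitem{balle} B. Balle, J. Bell, A. Gasc\'on, and K. Nissim, ``The privacy blanket of the shuffle model,'' \emph{CRYPTO}, 2019.
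\bibitem{lloyd} S. Lloyd, ``Least squares quantization in PCM,'' \emph{IEEE Trans. Inf. Theory}, 1982.
\bibitem{bmv} R. Ben-Basat, M. Mitzenmacher, and S. Vargaftik, ``How to send a real number using a single bit (and some shared randomness),'' arXiv:2010.02331, 2020.
\bibitem{isik} B. Isik, W.-N. Chen, A. \"Ozg\"ur, T. Weissman, and A. No, ``Exact optimality of communication-privacy-utility tradeoffs in distributed mean estimation,'' \emph{NeurIPS}, 2023.
\end{thebibliography}

\appendix

\subsection{Proof of Lemma~\ref{lem:users}}\label{app:users}

Averaging $m$ reports gives the upper bound. For the converse, fix the channels and an unbiased estimator $\hat\mu(Z_1,\dots,Z_m)$. We may average out any randomness of the server. For a fixed dataset, put
\[
d_i(Z_i)=m\,\E[\hat\mu\mid Z_i]-\sum_{j\ne i}x_j .
\]
The vector $d_i\in\mathbb R^N$ depends only on the other inputs, and it is an unbiased decoder for channel $i$. As the other inputs vary, it stays in a compact convex set $\mathcal D_i$ of unbiased decoders. Since the $Z_i$ are independent, orthogonal projection gives $\Var(\hat\mu)\ge m^{-2}\sum_i\Var(d_i(Z_i))$.

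Every $d\in\mathcal D_i$ has worst-case variance at least $V_N$, and variance is convex and continuous in $d$. Let $\tau>0$. The minimax theorem gives a finitely supported prior $\pi_i$ under which every $d\in\mathcal D_i$ has average variance at least $V_N-\tau$. Under the product of these priors, the average of $\Var(\hat\mu)$ is at least $(V_N-\tau)/m$. \qed

\subsection{Proof of Lemma~\ref{lem:window}}\label{app:window}

We first record a \emph{removal rule}. Suppose that $Q_x=(1-\beta)Q_x'+\beta Q''$, where $0<\beta<1$, the channel $Q'$ is $\epsilon$-LDP, and $Q''$ is a fixed law with mean $\rho$. Draw $Y'\sim Q_x'$ and report $(1-\beta)Y'+\beta\rho$. This is unbiased, and its variance is $(1-\beta)^2\Var(Q'_x)\le(1-\beta)\Var(Q_x)$.

Let $\mu$ be the largest measure below all $Q_x$. By LDP, $Q_x/(K+1)$ is such a lower bound, so $\mu\le Q_x\le(K+1)\mu$. The laws $Q_x$ are not all equal, so $\mu$ has mass $L/(L+K)$ for some $L\in(1,\infty)$. Let $y$ be the nondecreasing function that carries $\delta\,du$ on $(0,L)$ to $\mu$. Then $Q_x$ is the image of $\delta(1+Kw(u))\,du$ for some $w$ with $0\le w\le1$ and $\int w=1$.

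By monotonicity, $\int yw$ lies between $\int_0^1y$ and $\int_{L-1}^Ly$. Hence $x(s)=x$ for some $s$, and $w-\one_{[s,s+1]}$ is orthogonal to $1$ and to $y$. If $0<s<L-1$, integrating
\[
(y(u)-y(s))\,(y(u)-y(s+1))\,(w(u)-\one_{[s,s+1]}(u))\ge0
\]
gives $v(s)\le\Var(Q_x)$. If $s=0$, the function $(y-y(1))(w-\one_{[0,1]})$ is nonnegative with integral zero. It vanishes almost everywhere, so the variances are equal. The case $s=L-1$ is symmetric.

Choose $s_\pm$ with $x(s_\pm)=\pm1$. The part of $[0,L]$ outside $[s_-,s_++1]$ is never in a window that is used, so the removal rule deletes it. If the remaining length $L$ is below $2$, then $[L-1,1]$ lies in every window. Deleting this interval too, and rescaling the axis, leaves a window mechanism of length $2$. Any deletion strictly lowers the worst-case variance and adds no outputs. Without a deletion, the outputs are unchanged. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

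The hypothesis gives $K\ge8n^2N$ and $q_0\le(3N+2)/(32N^3)$. Consequently
\begin{equation}\label{eq:num}
\eta_0\le0.114,\qquad n\eta_0\le0.31,\qquad \tfrac12<\lambda<\tfrac34,\qquad
n^2W\le\frac{1.033+1/8}{0.987}<1.2 .
\end{equation}

\textbf{Step 1: Normalization.} By Lemma~\ref{lem:window}, consider a window mechanism with values $y_0\le\dots\le y_n$ on steps of lengths $\ell_0,\dots,\ell_n$. If it has fewer steps, repeat the last value with length zero. Put
\[
X_k=p(y_k-\bar y),\qquad S=\sum_k\ell_kX_k^2 .
\]
The centered input $\xi=x-\bar y$ ranges over an interval $[\xi_-,\xi_+]$ of length $2$. By monotonicity, this interval contains $0$. At input $\xi$, the window puts weights $w_k\le\ell_k$ of total $1$ on the points $X_k$, with mean $\xi$. Let $T(\xi)$ be the variance under these weights. By \eqref{eq:var},
\[
p\,\Var[Y|x]=S/K+T(\xi)+q\xi^2 .
\]

Keeping $X_k$, $S$ and $T$ fixed, now replace $q$ by $\min(q,q_0)$ and $p$ by the new $1-q$. Define $\eta=\arcsin\sqrt q$, and define $R>0$ by $qR^2=\max_\xi(T(\xi)+q\xi^2)$. The worst-case variance $V$ satisfies
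\begin{equation}\label{eq:pV}
pV\ge S/K+qR^2,
\end{equation}
with strict inequality if $q$ was changed. Let $D=\sum_k(\lambda_k-\ell_k)_+$. The function $L/(L+K)$ has derivative at most $1/K$, so
\begin{equation}\label{eq:qD}
0\le q_0-q\le D/K .
\end{equation}

\textbf{Step 2: A chord inequality.} Note that $|\xi_\pm|\le R$. Take two points $a=R\sin(\phi-t)$ and $b=R\sin(\phi+t)$ of $[\xi_-,\xi_+]$, where $t\ge0$ and $|\phi|+t\le\pi/2$. The function $f(\xi)=(\xi-a)(b-\xi)+q\xi^2$ is maximized over $\mathbb R$ at $\hat\xi=R\sin\phi\cos t/p$. Direct substitution gives
\begin{equation}\label{eq:peak}
f(\hat\xi)-qR^2=\frac{R^2}p\sin(t-\eta)\sin(t+\eta)\cos(\phi-\eta)\cos(\phi+\eta).
\end{equation}
Suppose that $t>\eta$. Then \eqref{eq:peak} is positive and $|\hat\xi|\le R\cos^2t/p<R$. These facts force $(\hat\xi-a)(b-\hat\xi)>0$, so $\hat\xi$ is a valid input. At this input, $\sum_kw_k(X_k-a)(b-X_k)=(\hat\xi-a)(b-\hat\xi)-T(\hat\xi)$. Therefore
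\begin{equation}\label{eq:chord}
\sum_{k:\,a<X_k<b}\ell_k(X_k-a)(b-X_k)\ge f(\hat\xi)-qR^2>0 .
\end{equation}

Let $z_k$ be $X_k$ clipped to $[\xi_-,\xi_+]$, so that $z_0=\xi_-$ and $z_n=\xi_+$. Put $\phi_k=\arcsin(z_k/R)$ and $t_k=(\phi_k-\phi_{k-1})/2$. No $X_j$ lies strictly between $z_{k-1}$ and $z_k$, so \eqref{eq:chord} implies $t_k\le\eta$. Define
\[
d_k=1-t_k/\eta\in[0,1],\qquad \Delta=\sum_{k=1}^nd_k,\qquad \nu=n-\Delta .
\]
Then $\phi_n-\phi_0=2\nu\eta$. Since $\phi_0\le0\le\phi_n$, all $|\phi_k|$ are at most $0.62$. On this range $|\tan|<1$ and $\cos>0.81$.

\textbf{Step 3: Lengths of the inner steps.} We claim that
\begin{equation}\label{eq:inner}
\ell_k\ge\lambda(1-d_k-d_{k+1})\qquad(0<k<n).
\end{equation}
Let $t=t_k+t_{k+1}$. The claim is trivial if $t\le\eta$. Otherwise $X_k=z_k$ is the only point strictly between $a=z_{k-1}$ and $b=z_{k+1}$. With $\phi=(\phi_{k-1}+\phi_{k+1})/2$, \eqref{eq:chord} becomes
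\[
\ell_k\ge\frac{\sin(t-\eta)\cos(\phi-\eta)\cos(\phi+\eta)}{4p}\,F(t_k,t_{k+1}),\qquad
F(\alpha,\beta)=\frac{\sin(\alpha+\beta+\eta)}{\sin\alpha\sin\beta\cos(\phi+\alpha)\cos(\phi-\beta)} .
\]
On $(0,\eta]^2$ we have $\partial_\alpha\ln F\le\cot(\alpha+\eta)-\cot\alpha+1\le1-1/\sin2\eta<0$, and likewise for $\beta$. Replacing $F$ by $F(\eta,\eta)$ gives
\[
\ell_k\ge\frac{\sin(t-\eta)}{\sin\eta}\cdot\frac{\sin3\eta}{4p\sin\eta}
\ge\Big(\frac t\eta-1\Big)\Big(1-\frac1{4p}\Big).
\]
Since $p\ge p_0$, this proves \eqref{eq:inner}.

\textbf{Step 4: Lengths of the end steps.} We claim that $\ell_n\ge1-\frac94d_n$. We may assume $d_n<4/9$, that is, $2t_n>10\eta/9$. Write $\phi=\phi_{n-1}$ and set
\[
a=R\sin\phi,\qquad b=R\sin(\phi+2\eta),\qquad \xi=R\sin(\phi+\eta)/\cos\eta .
\]
Then $\xi-a=R\tan\eta\cos\phi>0$ and $(\xi-a)(b-\xi)=q(R^2-\xi^2)$. Also $\xi\le\xi_+$, because
\[
\sin(\phi+\eta)\le\sin\phi_n-0.09\eta\le\sin\phi_n-\eta^2/2\le\cos\eta\sin\phi_n .
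\]
No point lies in $(a,X_n)$, so $(\xi-a)(X_n-\xi)\le T(\xi)\le q(R^2-\xi^2)$. Hence $X_n\le b$. All other points are at most $a$. To reach the mean $\xi_+$, we therefore need
\[
\ell_n\ge\frac{\xi_+-a}{b-a}=\frac{\sin t_n}{\sin\eta}\cdot\frac{\cos(\phi+t_n)}{\cos(\phi+\eta)}\ge(1-d_n)(1-\eta d_n)\ge1-\tfrac94d_n .
\]
By reflection, $\ell_0\ge1-\frac94d_1$. Together with \eqref{eq:inner} and $n\ge2$, these bounds give
\begin{equation}\label{eq:D}
D\le3\Delta .
\end{equation}

\textbf{Step 5: Comparison with $W$.} The input interval has length $2$, so
\begin{equation}\label{eq:R}
R\cos\tfrac{\phi_0+\phi_n}2\,\sin(\nu\eta)=1 .
\end{equation}
For $0\le j<\nu/2$ we have $\phi_{n-j}\ge\phi_n-2j\eta$ and $\phi_j\le\phi_0+2j\eta$. By \eqref{eq:R}, $z_{n-j}-z_j\ge2\sin((\nu-2j)\eta)/\sin(\nu\eta)$. Since $|z_k|\le\min(|X_k|,2)$, we also have $S\ge\sum_k\lambda_kz_k^2-4D$. Using $z_j^2+z_{n-j}^2\ge(z_{n-j}-z_j)^2/2$ in \eqref{eq:pV} yields
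\begin{equation}\label{eq:G}
pV\ge G(\eta,\nu)-\frac{4D}K,\qquad
G(\eta,\nu)=\frac{\sin^2\eta}{\sin^2(\nu\eta)}+\frac2K\sum_{0\le j<\nu/2}\lambda_j\frac{\sin^2((\nu-2j)\eta)}{\sin^2(\nu\eta)} .
\end{equation}
The function $G$ is continuous, and $G(\eta_0,n)=p_0W$.

First vary $\nu$ in $(0,n]$, and write $\alpha=\nu\eta\le0.31$. The first term of $G$ has derivative
\[
-\frac{2\eta\sin^2\eta\cos\alpha}{\sin^3\alpha}\le-\frac{1.89}{n^3}\le-\frac{15.1}K .
\]
The second term has derivative
\[
\frac{4\lambda\eta}{K\sin^3\alpha}\sum_{1\le j<\nu/2}\sin(\alpha-2j\eta)\sin(2j\eta)
\le\frac{3\alpha}{8K\sin\alpha\cos^2(\alpha/2)}\le\frac{0.5}K .
\]
Thus $G(\eta,\nu)\ge G(\eta,n)+14.6\Delta/K$.

Next vary $q=\sin^2\eta$ in $(0,q_0]$. Each term of $G(\eta,n)$ is a constant times $\sin^2(i\eta)/\sin^2(n\eta)$, with $1\le i\le n$. Its logarithmic derivative in $q$ is
\[
\frac{2\,(i\eta\cot i\eta-n\eta\cot n\eta)}{\eta\sin2\eta}\in[0,\,0.35n^2],
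\]
because $1-\theta\cot\theta\le0.34\theta^2$ for $0<\theta\le0.31$. Hence $G(\eta,n)\ge p_0W-0.35n^2W(q_0-q)$.

Finally, $pW=p_0W+(q_0-q)W$, and \eqref{eq:num} gives $(1+0.35n^2)W\le0.72$. Combining these estimates with \eqref{eq:qD}, \eqref{eq:D} and \eqref{eq:G},
\[
p(V-W)\ge\frac{14.6\Delta-4.72D}K\ge\frac{0.44\Delta}K\ge0 .
\]

If $V=W$, then $\Delta=D=0$, and $q$ was not changed in Step~1. So $L\le L_0$ and $\ell_k\ge\lambda_k$, which gives $\ell_k=\lambda_k$ and $q=q_0$. Equality in \eqref{eq:G} then forces $\phi_0=-\phi_n$ and $X_k=z_k=g_k$. Thus $\bar y=0$ and $y_k=g_k/p_0$. By the last sentence of Lemma~\ref{lem:window}, the original mechanism has these outputs too.

\textbf{Step 6: Achievability.} For \texttt{Sine-Outputs}, take $q=q_0$, $X_k=g_k$ and $R=1/\sin(n\eta_0)$. Since $\lambda>1/2$, every window either lies within two adjacent steps, or meets three steps and contains the middle one. Let $a,b$ be the points $X_k$ of the outer steps. Then
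\[
T(\xi)+q\xi^2=f(\xi)-\sum_kw_k(X_k-a)(b-X_k).
\]
In the first case, $t=\eta$ and the sum is zero. In the second, $t=2\eta$ and the sum is $4\lambda R^2\sin^2\eta\cos(\phi-\eta)\cos(\phi+\eta)$. In both cases the sum equals the right side of \eqref{eq:peak}, since $\lambda=\sin3\eta/(4p\sin\eta)$. Hence $T(\xi)+q\xi^2\le qR^2$, and the variance is at most $W$ at every input. \qed

\subsection{Proof of Lemma~\ref{lem:prior}}\label{app:prior}

Write $V=V_\infty$.

\textbf{Step 1: An optimal profile.} By Lemma~\ref{lem:window}, there is a minimizing sequence of window mechanisms with $L\ge2$ and nondecreasing profiles. By \eqref{eq:var}, the worst-case variance is at least $L/K$, so the lengths are bounded. The profiles, extended by zero, are bounded in $L^2$ because $\delta\int y^2\le v(0)+1$.

Pass to a subsequence along which the lengths converge and the profiles converge weakly. For convergent window positions, the densities converge boundedly almost everywhere. So the means converge and the variances are lower semicontinuous. The limit $(L,y)$ attains $V$, and $y$ is nondecreasing.

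For this $L$, the minimizer is unique among all profiles with $x(0)=-1$ and $x(L-1)=1$. Indeed, two such profiles cannot differ by a nonzero constant. If they differ by a nonconstant $g$, their midpoint has variance below their average variance by at least $\frac\delta4\int(g-\bar g)^2$, at every $s$. Uniqueness gives $y(L-u)=-y(u)$, so $\bar y=0$.

Moreover, $x(s)$ is strictly increasing. Otherwise $y$ would be constant on an interval longer than $1$, and the removal rule would delete the excess and lower $V$.

\textbf{Step 2: The prior.} Consider the continuous functions on $[-1,1]$ that lie above the variance function of some mechanism. They form a convex set, because mechanisms can be mixed. This set is disjoint from the open convex set $\{f:\max f<V\}$. Separation gives a probability measure $\pi$ with $\int f\,d\pi\ge V$ on the first set.

A window mechanism with a nondecreasing profile has a continuous variance function. Part (b) therefore follows from Lemma~\ref{lem:window}. Averaging with the reflection, we take $\pi$ symmetric.

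We also regard $\pi$ as a measure on $[0,L-1]$, through the homeomorphism $x(s)$. By (b), $v=V$ on its support. Let $\Sigma$ be the part of the support inside $(0,L-1)$.

\textbf{Step 3: Stationarity.} Almost everywhere,
\[
v'(s)=x'(s)\,\big(y(s)+y(s+1)-2x(s)\big).
\]
At $s\in\Sigma$, the function $v$ has a maximum. So the last factor has left limit at least $0$ and right limit at most $0$. Since $y$ can only jump upward, it is continuous at $s$ and at $s+1$, and
\begin{equation}\label{eq:mid}
y(s)=x(s)-r(s),\qquad y(s+1)=x(s)+r(s)\qquad(s\in\Sigma)
\end{equation}
for some $r(s)\ge0$.

Next let $g\in L^2$ satisfy $\E g(U_0)=\E g(U_{L-1})=0$. Write $\mathrm{Cov}_s$ for the covariance of $y(U_s)$ and $g(U_s)$. On input $x(s)$, the mechanism with profile $y+\tau g$ uses a position $s_\tau$ that tends to $s$ as $\tau\to0$. Its variance is at most $V+2\tau\,\mathrm{Cov}_{s_\tau}+\tau^2\|g\|_2^2$. Applying (b) with both signs of $\tau$ gives $\int\mathrm{Cov}_s\,d\pi=0$.

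For a general $g$, subtract a constant and a multiple of $y$ to reduce to this case. This gives $\int\mathrm{Cov}_s\,d\pi=\frac V2\big(\E g(U_{L-1})-\E g(U_0)\big)$. Put $P(u)=1+K\pi((u-1,u])$. Since $g$ is arbitrary and $\int x\,d\pi=0$, for almost every $u$ we have
\begin{equation}\label{eq:cen}
P(u)\,y(u)=K\int_{(u-1,u]}x\,d\pi+\frac{KV}2\big(\one_{u>L-1}-\one_{u<1}\big).
\end{equation}

\textbf{Step 4: A density bound.} Differentiating \eqref{eq:cen} gives an inequality of measures on $(0,L-1)$:
\[
P(u-)\,dy(u)\ge K\big(x(u)-y(u+)\big)\,d\pi(u)+K\big(y(u+)-x(u-1)\big)\,d\pi(u-1).
\]
The last term is nonnegative. For $u-1\in\Sigma$, this follows from \eqref{eq:mid}. For $u=1<L-1$, it holds because \eqref{eq:cen} gives $|y(1+)|\le1$. Hence $P(u-)\,dy\ge Kr\,d\pi$ on $(0,L-1)$.

For $s\le s'$ in $\Sigma$, \eqref{eq:mid} and monotonicity give $y(s')-y(s)\le2(x(s')-x(s))$. Let $I\subset(-1,1)$ be a closed interval of inputs. Integrating between the extreme points of $\Sigma\cap x^{-1}(I)$, if this set is nonempty, gives
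\begin{equation}\label{eq:dens}
\pi(I)\cdot K\inf_{\Sigma\cap x^{-1}(I)}r\ \le\ 2|I|\sup_{u\in x^{-1}(I)}\big(1+K\pi([u-1,u])\big).
\end{equation}

We need two lower bounds on $r$. For $s\in\Sigma$ we have $v(s)\ge v(0)$ and $\sigma(s)\le r(s)$. So \eqref{eq:var} gives
\begin{equation}\label{eq:r}
p\,r(s)^2\ge\frac LK\big(1-x(s)^2\big).
\end{equation}
The window average of $y$ is $x(s)/p$, and it lies within $r(s)$ of $x(s)$. Thus $|x(s)|\le Kr(s)/L$. Inserting this and $p\le K/L$ in \eqref{eq:r} gives $Kr(s)\ge L/\sqrt2\ge\sqrt2$. By \eqref{eq:dens}, $\pi$ has density at most $\sqrt2(K+1)$ on $(-1,1)$.

\textbf{Step 5: Bounded $K$.} Let $\gamma=V-(C^2-1)$. Applying (b) to \texttt{Duchi} gives $\pi((-1,1))\ge\gamma$. We claim that $\gamma\ge1/(16(K+1))$.

Put $\zeta=L-2$. Let $y^\circ$ equal $-1/p$ on $(0,1)$, $1/p$ on $(L-1,L)$, and $0$ in between. The normalization of $y$ makes $g=y-y^\circ$ orthogonal to $y^\circ$. Also
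\[
\frac{2\delta}{p^2}+\frac LK=C^2-1+\frac{\zeta(K+2)}{K^2}.
\]
So \eqref{eq:var} at $s=0$ gives $\gamma\ge\zeta/K+\delta\|g\|_2^2$.

Suppose the claim fails. Then $\zeta\le\gamma K<\min(1,K)$, so $1/\delta\le2(K+1)$. It follows that $\zeta/p<1/8$ and $\|g\|_2^2<1/8$. At the central window the mean is zero, and
\[
V\ge v\Big(\frac{L-1}2\Big)\ge\frac{2\delta}{p^2}+\frac{1-\zeta}p-2\|g\|_2\ge C^2-\frac\zeta p-2\|g\|_2 .
\]
This gives $\gamma>1-1/8-1/\sqrt2>1/16$, a contradiction. The claim proves $V\ge C^2-1$. With Step~4, it also proves (c) for $K\le K_0$, where $K_0$ is any absolute constant.

\textbf{Step 6: Large $K$.} Put $h=K^{-1/3}$. Take a grid of $k\le K$ points that includes $\pm1$. Apply random rounding and then $k$-ary randomized response, and remove the bias. By \eqref{eq:var} with $L=k$, this mechanism satisfies
\begin{equation}\label{eq:rr}
\Var[Y|x]\le\tfrac12(\text{grid spacing at }x)^2+6k/K .
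\end{equation}
A uniform grid with $k=\Theta(1/h)$ shows that $V=O(h^2)$.

Return to the optimal profile. Two windows at distance at most $1/2$ share an interval of length $1/2$. The average of $y$ on this interval differs from its average on either window by at most that window's $\sigma$. Since $p\sigma\le\sqrt V$,
\begin{equation}\label{eq:shift}
|x(s)-x(s')|\le2\sqrt V\qquad\text{whenever }|s-s'|\le\tfrac12 .
\end{equation}
Hence $L\ge1/(2\sqrt V)=\Omega(1/h)$. Since $V\ge L/K$, both $V$ and $L/K$ are $\Theta(h^2)$. For bounded $K$ we have $2/K\le V\le C^2$. This completes the proof of (a).

Let $\tau\in(0,1)$ be a small absolute constant, to be fixed below, and assume $h\le\tau^2$. The hidden constants in what follows do not depend on $\tau$. Divide $[-1,1]$ into $\lceil1/h\rceil$ equal closed blocks. Call a block \emph{heavy} if its $\pi$-mass exceeds $h/\tau^2$. Call it \emph{bad} if it is within $4\sqrt V$ of a heavy block or within $\tau^2$ of $\pm1$. There are $O(\tau^2/h)$ bad blocks. Let $A$ be the union of the other blocks.

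On $A$, \eqref{eq:r} gives $r=\Omega(\tau h)$. If $x(u)\in A$, then by \eqref{eq:shift} the inputs corresponding to $[u-1,u]$ meet $O(1)$ blocks, none of them heavy. Thus $\pi([u-1,u])=O(h/\tau^2)$. By \eqref{eq:dens}, the density of $\pi$ on $A$ is $O(\tau^{-3})$.

It remains to bound $\pi(A)$ from below. Choose a grid with spacing at most $\tau h$ on the bad blocks and at most $h/\tau$ everywhere. This takes $O(\tau/h)$ points, which is fewer than $K$ for small $\tau$. By (b) and \eqref{eq:rr},
\[
V=O\big(\tau^2h^2+\pi(A)\,h^2/\tau^2+\tau h^2\big).
\]
But $V=\Omega(h^2)$. For a sufficiently small absolute $\tau$, this forces $\pi(A)\ge\tau^3$. The restriction of $\pi$ to $A$ therefore satisfies (c) for all $K\ge\tau^{-6}$. Step~5 with $K_0=\tau^{-6}$ covers the remaining budgets. \qed

\end{document}
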